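# A short proof of output agreement in incrementally passive networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bürger and De Persis showed that incrementally passive systems, coupled by incrementally passive internal model controllers and a proportional feedback, reach output agreement under time-varying disturbances. We give a shorter, self-contained proof. For continuous dynamics with regular storage functions and a bounded steady state in agreement, every solution defined for all positive times is bounded and its relative outputs tend to zero. Convergence follows by adding the squared distance from a limit point to the storage function. Barbalat's lemma, uniform continuity and invariance principles are not needed. All solutions exist for all positive times if the storage functions are regular at finite times as well, as time-independent regular ones are. An example shows that this proviso cannot be dropped.

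## 1 Introduction

Incremental passivity reduces output regulation to a comparison between a solution and a steady state. Pavlov and Marconi [PM08] developed this idea for a single plant. Bürger and De Persis carried it over to networks with controllers on the edges ([BD13a], [BD13b]). The subject of this note is their main result, [BD13b, Theorem 1].

The original proof has two parts. First, the total storage $U$ is shown to satisfy $\dot U\le-|z|^2$, where $z$ collects the relative outputs, and boundedness of the state is deduced. Second, $z$ is shown to be square integrable, and the derivatives of the state, of $z$ and of $|z|^2$ are bounded in turn. Barbalat's lemma [Bar59] then gives $z\to0$. Later work on incrementally passive systems follows the same route, see, e.g., [KD15, Theorem 1] and [LG25, Theorem 2].

Our contribution is to replace the second part. For a limit point $a$ of the closed-loop state $\zeta$, we consider the nonnegative function
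$$U-\inf U+|\zeta-a|^2 .$$
It takes arbitrarily small values. If the outputs disagreed at $a$, it would decrease at a fixed rate whenever it is small, which is impossible. This uses only continuity of the data at $a$, and the output maps are never differentiated. The first part remains that of [PM08] and [BD13b], in condensed form. We also make explicit a condition for global existence of solutions that [BD13b] uses tacitly, and we show that finite escape can occur without it.

Section 2 describes the network and its steady state. The theorem is stated and proved in Section 3. Section 4 compares the proof with earlier ones and discusses global existence.

**Notation:** We write $|\cdot|$ for the Euclidean norm. A graph $\mathcal G$ with $n$ nodes and $m$ arbitrarily oriented edges has incidence matrix $B\in\mathbb R^{n\times m}$, and $\bar B=B\otimes I_p$. Variables without an index are stacked vectors. A *limit point* of a curve $\zeta$ is a limit of $\zeta(t_j)$ along some sequence $t_j\to\infty$.

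## 2 Problem formulation and steady state

The setting is that of [BD13b]. The nodes of a connected, undirected graph $\mathcal G$ carry the systems
$$\dot x_i=f_i(x_i,u_i,w_i),\qquad y_i=h_i(x_i,w_i),\qquad i=1,\dots,n, \tag{1}$$
with $x_i\in\mathbb R^{r_i}$ and $u_i,y_i\in\mathbb R^p$. The disturbance solves $\dot w=s(w)$ and always starts in a compact, forward invariant set $\mathcal W$. The edges carry the controllers
$$\dot\eta_k=\phi_k(\eta_k,v_k),\qquad \lambda_k=\psi_k(\eta_k)+\nu_k,\qquad k=1,\dots,m, \tag{2}$$
with $\eta_k\in\mathbb R^d$ and stacked maps $\bar\phi,\bar\psi$. The loop is closed by
$$z=\bar B^Ty,\qquad u=\bar B\lambda,\qquad v=-z,\qquad \nu=-z. \tag{3}$$

All the maps $s,f_i,h_i,\phi_k,\psi_k$ are assumed to be continuous. With $\zeta=(w,x,\eta)$, the closed loop therefore reads
$$\dot\zeta=F(\zeta),\qquad z=Z(\zeta), \tag{4}$$
where $F$ and $Z$ are continuous. Solutions need not be unique. The *output agreement problem* asks that they be bounded and satisfy $z(t)\to0$.

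**Assumption 1 (Regulator equations and internal model).** For each solution $w$ of the exosystem in $\mathcal W$, there are bounded functions $x^w,\eta^w$ on $[0,\infty)$ such that
$$
\begin{aligned}
\dot x^w&=f(x^w,u^w,w), & \bar B^Ty^w&=0,\quad\text{where } y^w=h(x^w,w),\\
\dot\eta^w&=\bar\phi(\eta^w,0), & u^w&=\bar B\,\bar\psi(\eta^w).
\end{aligned} \tag{5}
$$

The first line consists of the regulator equations [BD13b, (11)]. The second is supplied by the internal model property [BD13b, (14)–(17), (26)]: the unforced controllers can generate $u^w$. Boundedness belongs to the notion of steady state used there, see [BD13b, footnote 3].

## 3 Output agreement for incrementally passive systems

**Definition 1.** A $C^1$ function $V(t,x,x')\ge0$ is *regular* ([PM08]) if $V(t_j,x_j,x_j')\to\infty$ whenever $|x_j|\to\infty$, the sequence $x_j'$ is bounded, and $t_j\to\infty$. We call it *regular at all times* if this holds for arbitrary $t_j\ge0$.

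The two notions coincide if $V$ does not depend on $t$.

**Assumption 2 (Incremental passivity).** There are regular functions $V_i(t,x_i,x_i')$ and $W_k(\eta_k,\eta_k')$ such that
$$\dot V_i\le (y_i-y_i')^T(u_i-u_i'),\qquad 
\dot W_k\le\bigl(\psi_k(\eta_k)-\psi_k(\eta_k')\bigr)^T(v_k-v_k'). \tag{6}$$
The first inequality holds along any two solutions of (1) with the same $w_i$, and the second along any two solutions of (2).

The following is [BD13b, Theorem 1], with the interval of existence made explicit. The initial values of $x$ and $\eta$ are arbitrary. The monotonicity condition imposed there on $s$ is not required.

**Theorem 1.** *Consider the network (1)–(3) with continuous data, and let Assumptions 1 and 2 hold. Then every solution defined on $[0,\infty)$ is bounded and satisfies*
$$\lim_{t\to\infty}(B\otimes I_p)^Ty(t)=0 .$$
*If the $V_i$ are regular at all times, in particular if they do not depend on $t$, then every maximal solution is defined on $[0,\infty)$.*

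*Proof.* Let $\zeta$ be a maximal solution on $[0,T)$, where either $T=\infty$ or the $V_i$ are regular at all times. Set
$$U(t)=\sum_i V_i(t,x_i,x_i^w)+\sum_k W_k(\eta_k,\eta_k^w),\qquad \mu=\bar\psi(\eta)-\bar\psi(\eta^w).$$
By (3) and (5), $u-u^w=\bar B(\mu-z)$ and $\bar B^T(y-y^w)=z$. Summing (6) gives
$$\dot U\le z^T(\mu-z)-\mu^Tz=-|z|^2. \tag{7}$$
Each term of $U$ thus stays below $U(0)$. By regularity, no $|x_i|$ or $|\eta_k|$ tends to infinity along a sequence $t_j\to T$. Hence $\zeta$ is bounded, and so $T=\infty$.

As $\zeta$ is bounded and $Z$ is continuous, it remains to show that $Z(a)=0$ at every limit point $a$ of $\zeta$. Suppose $Z(a)\ne0$, and let
$$L(t)=U(t)-\inf U+|\zeta(t)-a|^2 .$$
By (4) and (7),
$$\dot L\le-|Z(\zeta)|^2+2(\zeta-a)^TF(\zeta). \tag{8}$$
The right-hand side is continuous in $\zeta$ and negative at $\zeta=a$. Since $|\zeta-a|^2\le L$, there is $\varepsilon>0$ such that
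$$\dot L\le-\varepsilon\quad\text{whenever}\quad L\le\varepsilon .$$
Now $U$ decreases to its infimum and $a$ is a limit point, so $L(t_0)<\varepsilon$ for some $t_0$. After $t_0$ the function $L$ cannot reach $\varepsilon$, since $\dot L\ge0$ at the first such time. Thus $\dot L\le-\varepsilon$ on $[t_0,\infty)$, which contradicts $L\ge0$. ∎

The quadratic form of the dissipation rate played no role. The same proof therefore gives [BD13b, Corollary 2], in which the nodes provide the damping.

**Corollary 1.** *Under the assumptions of Theorem 1, suppose that the nodes satisfy*
$$\dot V_i\le-\rho_i(y_i-y_i')+(y_i-y_i')^T(u_i-u_i')$$
*with continuous, positive definite functions $\rho_i$. Then both statements of Theorem 1 hold with $\nu=0$ in place of $\nu=-z$.*

*Proof.* The closure $Y$ of the range of $y^w$ is a compact subset of the kernel of $\bar B^T$. Hence
$$D(\zeta)=\min_{y'\in Y}\sum_i\rho_i\bigl(h_i(x_i,w_i)-y_i'\bigr)$$
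is continuous, nonnegative, and positive wherever $Z(\zeta)\ne0$. Now $u-u^w=\bar B\mu$, so (7) becomes $\dot U\le-D(\zeta)$. The rest of the proof applies with $D$ in place of $|Z|^2$. ∎

## 4 Relation to known proofs

### 4.1 Convergence of the outputs

That a bounded solution approaches the zero set of its dissipation rate is a classical principle of Yoshizawa [Yos63] and LaSalle [LaS68]. We know of three established ways to pass from (7) and boundedness to $z\to0$.

1. **Barbalat's lemma.** One proves that $|z|^2$ is integrable and uniformly continuous, and applies the lemma. In [BD13b], uniform continuity comes from a bound on $\dot z$, for which $h$ is taken to be $C^1$. The usual proof of the LaSalle–Yoshizawa theorem obtains it from a bound on $\dot\zeta$ and uniform continuity on compact sets, and so also covers continuous $h$ ([Kha02, Theorem 8.4]). The direct estimates of [Tao97] and [FW14] can replace the lemma, but they still need integrability and a modulus of continuity valid for all times.

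2. **Invariance.** The integral invariance principle of [BM95] applies once $z$ is square integrable and the data are sufficiently smooth. It rests on continuous dependence on initial conditions and the invariance of limit sets.

3. **Time spent near a limit point.** In the argument of [LaS68], a solution either stays near the limit point or crosses a shell around it infinitely often. A speed bound gives a minimal duration for each crossing, and the resulting losses of $U$ are summed.

The third argument is the closest to ours. Inequality (8) makes its case distinction, crossing times and summation unnecessary, because the derivative of $|\zeta-a|^2$ vanishes at $a$ whatever the velocity is.

The ingredients of $L$ are familiar from other fields. Trapping a trajectory that is close to a limit point and has little energy left is the standard step in convergence proofs of Łojasiewicz type, see, e.g., [AMA05]. Localizing by a squared distance is routine for viscosity solutions [CIL92]. We have not seen the two combined in this way for output agreement, but we claim no priority for so elementary a device.

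### 4.2 Existence for all times

In [BD13b], global existence is inferred from the bound on $U$ and from regularity. This applies regularity along times that approach a possibly finite $T$, whereas the definition stated there concerns only $t_j\to\infty$. The distinction is immaterial for time-independent storage functions, such as those in all the examples of [BD13b]. In general it matters.

**Proposition 1.** *There is a network (1)–(3) with smooth data and $s=0$ that satisfies Assumptions 1 and 2 and has a solution with finite escape time.*

The example is given in the appendix. It shows that [BD13b, Theorem 1] cannot hold for all maximal solutions if regularity is taken literally. One can read that theorem as a statement about solutions on $[0,\infty)$, or read regularity as holding at all times. Theorem 1 proves it under both readings.

## 5 Conclusions

The output agreement theorem of Bürger and De Persis follows from two differential inequalities. The balance (7) bounds the state, and its localized version (8) excludes disagreement at every limit point. Continuity of the dynamics and output maps suffices, and no auxiliary convergence theorem is used. Time-dependent storage functions guarantee global existence when they are regular at all times, but regularity as $t\to\infty$ alone does not.

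## Appendix

### Proof of Proposition 1

Take two nodes joined by one edge, with $p=1$, $s=0$ and $\mathcal W=\{0\}$. The controller is $\dot\eta=v$, $\psi(\eta)=\eta$, with storage function $W=\frac12(\eta-\eta')^2$. Each node has a state $x=(\alpha,\beta)\in\mathbb R^2$ and the dynamics
$$\dot\alpha=-\alpha,\qquad \dot\beta=(1-\alpha^2)e^{-\beta}-1,\qquad y=0 .$$
Assumption 1 holds with $x^w=0$ and $\eta^w=0$.

The map $\Theta(\alpha,\beta)=(\alpha,\;e^\beta-\alpha^2-1)$ satisfies $\dot\Theta=-\Theta$ along solutions. Hence
$$V(t,x,x')=e^{2t}\,|\Theta(x)-\Theta(x')|^2$$
is constant along pairs of solutions, and (6) holds.

To check regularity, let $t_j\to\infty$, let $x_j'$ be bounded, and suppose that $V(t_j,x_j,x_j')$ is bounded along a subsequence. Along it, $\Theta(x_j)-\Theta(x_j')\to0$. This gives $\alpha_j-\alpha_j'\to0$, and then $e^{\beta_j}-e^{\beta_j'}\to0$. Since the numbers $e^{\beta_j'}$ lie in a compact subset of $(0,\infty)$, the subsequence of $x_j$ is bounded. Thus $V$ is regular, and Assumption 2 holds.

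Nevertheless, the solution starting at $(2,0)$ is
$$\alpha(t)=2e^{-t},\qquad \beta(t)=2\ln(2e^{-t}-1),$$
and $\beta(t)\to-\infty$ as $t\uparrow\ln2$. ∎
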